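# Sharp order barriers for fixed time discretizations of parabolic optimal control problems with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a tracking problem for the heat equation with box constraints on the time-dependent amplitudes of finitely many linearly independent actuators in $H_0^1$. Springer and Vexler obtained almost third order convergence by combining variational discretization with post-processing. Both techniques return the pointwise projection of a function from a finite-dimensional space that is fixed independently of the data. We determine the best worst-case $L^2$ order of all approximations of this form. It is $9/2$ if the actuators are pairwise orthogonal in $L^2$, in particular for a single actuator, and $7/2$ otherwise. The lower bounds already hold on a two-parameter family of smooth desired states. For sufficiently regular data, both orders are attained by discontinuous Galerkin time stepping on a fixed graded mesh, without assumptions on the active set. The order $9/2$ is reached by means of a local correction.

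**Keywords** optimal control · heat equation · control constraints · lower bounds · Kolmogorov widths · discontinuous Galerkin time stepping · post-processing

**Mathematics Subject Classification** 49M25 · 41A46 · 65M15 · 65M60

## 1 Introduction

On a convex polygonal domain $\Omega\subset\mathbb R^d$, $d\le3$, and a time interval $I=(0,T)$ we consider the minimization of

$$J(q,u)=\frac12\int_0^T\|u(t)-u_d(t)\|^2_{L^2(\Omega)}\,dt+\frac\alpha2\int_0^T|q(t)|^2\,dt \tag{1a}$$

over controls $q\colon I\to\mathbb R^D$, subject to

$$\partial_tu-\Delta u=f+Gq\ \text{ in }I\times\Omega,\qquad u=0\ \text{ on }I\times\partial\Omega,\qquad u(0)=u_0 \tag{1b}$$

and

$$q^a\le q(t)\le q^b\quad\text{a.e. in }I. \tag{1c}$$

Here $\alpha>0$, $q^a<q^b$ componentwise, and $Gq=\sum_{i=1}^Dq_ig_i$. Throughout the paper the actuators $g_i\in H_0^1(\Omega)$ are linearly independent. We write $P$ for the pointwise projection onto the box in (1c).

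The kinks of the optimal control $\bar q$ make high order in time difficult to obtain. First order schemes are analyzed in [10] and second order schemes in [3,11]. Springer and Vexler [17] combined piecewise linear discontinuous Galerkin (dG) time stepping with Hinze's variational discretization [5] and a post-processing step in the spirit of Meyer and Rösch [12]. Under an assumption on the active set they proved the rate $k^3|\log k|^{1/2}$ in the step size $k$. We know of no higher published order for (1) on meshes chosen independently of the data. For adaptive meshes see [16].

All the fixed-mesh methods just mentioned return a control $P(v)$, where $v$ lies in a finite-dimensional space $W\subset L^2(I,\mathbb R^D)$ that does not depend on $u_d$. We ask how far a better space, scheme or reconstruction can raise the order. Set

$$\beta=\begin{cases}9/2&\text{if }g_1,\dots,g_D\text{ are pairwise orthogonal in }L^2(\Omega),\\ 7/2&\text{otherwise.}\end{cases}$$

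For every choice of $\Omega,T,\alpha,G,q^a,q^b$, and with $f=0$, $u_0=0$, we construct a bounded subset $\mathscr U$ of a two-dimensional affine space of smooth desired states such that

$$\inf_{\dim W\le N}\ \sup_{u_d\in\mathscr U}\ \inf_{v\in W}\|\bar q-P(v)\|_{L^2(I,\mathbb R^D)}\asymp N^{-\beta}. \tag{2}$$

For a given sequence of spaces, a single smooth desired state already excludes every order above $\beta$ (Theorem 1). The lower bound covers splines, spectral methods and reduced bases of time-dependent functions, with any spatial discretization. It does not cover spaces adapted to the individual problem, for instance by placing breakpoints at computed switching times.

The upper bound comes from a concrete time discretization and holds for all sufficiently regular data. Variational dG($r$) discretization with $r\ge4$ on a fixed graded mesh has order $7/2$ (Theorem 3). The reconstruction of [17] does not improve this order (Proposition 2). For orthogonal actuators, a local correction and a second solve on the same mesh give order $9/2$ (Theorem 4), although the third time derivative of the adjoint state jumps in general.

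The two exponents have the following origin. We have $\bar q=P(\bar w)$, where $\bar w$ is determined by the adjoint state. If the first control switches at time $\sigma$, then $\bar w_i$ contains a multiple of $(g_1,g_i)(t-\sigma)_+^3$. In the first component this term can be assigned to the active side, where $P$ removes it. In another, inactive component it stays visible, which gives $7/2$. Even for one actuator, an active arc of length $\ell$ changes the slope of $\bar w$ by about $\ell^3$, and both sides of the arc are visible. Arcs with $\ell\approx1/N$ give $9/2$.

Without $P$, the left side of (2) is a Kolmogorov width. The exponent $7/2$ is classical for functions with integrable fourth derivative [8, Chapter 14], and moving singularities are a known cause of slowly decaying widths [13]. These results do not imply (2), because $P$ can remove singularities. The constrained widths of [4] require the approximant itself to lie in the linear space. In [6], slow decay for unconstrained control problems is inherited from the set of targets, whereas our targets span a space of dimension at most three. Reduced bases are combined with variational discretization, for elliptic problems, in [1].

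Section 2 collects properties of the optimality system. Section 3 proves the lower bounds. Section 4 describes the discretization and the correction, Section 5 estimates the adjoint error for a fixed control, and Section 6 proves the upper bounds.

## 2 Problem formulation and regularity results

Let $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $Q=L^2(I,\mathbb R^D)$. The inner product and norm of $Q$ are $\langle\cdot,\cdot\rangle_I$ and $|\cdot|_I$, and $\operatorname{dist}$ refers to this norm. We assume $u_0\in V$ and $f,u_d\in L^2(I,H)$. Constants $c,C>0$ may always depend on $\Omega,T,\alpha,G,q^a,q^b$.

The adjoint state solves $-\partial_tz-\Delta z=u-u_d$, $z(T)=0$, with homogeneous boundary values. Let $u^0,z^0$ be the state and adjoint for $q=0$, and put $b=-\alpha^{-1}G^*z^0$. The unique optimal control is characterized by (see [17, Section 2])

$$\bar q=P(\bar w),\qquad \bar w=-\alpha^{-1}G^*\bar z=b-K\bar q, \tag{3}$$

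with a bounded, symmetric, positive semidefinite operator $K$ on $Q$. We also write $q[b]$ and $w[b]$ for the solution of (3).

To describe $K$, let $(\lambda_j,v_j)$ be the $H$-orthonormal Dirichlet eigenpairs of $-\Delta$. Define the $D\times D$ matrices

$$A_j=\alpha^{-1}(G^*v_j)(G^*v_j)^\top,\qquad \Gamma=\sum_jA_j=\alpha^{-1}\big((g_i,g_l)\big)_{i,l}.$$

Thus $\beta=9/2$ exactly when $\Gamma$ is diagonal. Since $g_i\in V$,

$$\sum_j\lambda_j|A_j|<\infty. \tag{4}$$

Expansion in eigenfunctions gives $Kq=\sum_jA_jz_{\lambda_j}$, where

$$u_\lambda'+\lambda u_\lambda=q,\quad u_\lambda(0)=0,\qquad -z_\lambda'+\lambda z_\lambda=u_\lambda,\quad z_\lambda(T)=0. \tag{5}$$

We repeatedly use a standard residual bound, cf. [14].

**Lemma 1** *Let $K$ be any bounded, symmetric, positive semidefinite operator on $Q$, and let $q=P(b-Kq)$. Then*

$$|p-q|_I\le(1+\|K\|)\,|p-P(b-Kp)|_I\qquad\forall p\in Q.$$

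*In particular, $b\mapsto q[b]$ is Lipschitz continuous on $Q$.*

*Proof* Put $\hat p=P(b-Kp)$. Since $P$ is firmly nonexpansive,

$$|\hat p-q|_I^2\le\langle\hat p-q,K(q-p)\rangle_I\le\langle\hat p-q,K(\hat p-p)\rangle_I.$$

Hence $|\hat p-q|_I\le\|K\|\,|\hat p-p|_I$, and the triangle inequality gives the claim. □

**Lemma 2** *For $q\in Q$ we have $Kq(T)=0$ and $(Kq)''=-\Gamma q+Lq$ with a linear operator $L$. Moreover:*

1. *$\|Kq\|_{C^1(\bar I)}+\|Lq\|_\infty\le C|q|_I$ and $\|(Lq)'\|_\infty\le C\|q\|_\infty$.*
2. *On each compact subinterval of $I$, $|(Lq)''|\le C\|q\|_{W^{1,\infty}(I)}$.*
3. *If $q\in C_c^\infty(I,\mathbb R^D)$, then $Kq$ is smooth on $\bar I$. If $q$ is constant on an open interval $U$, then $Kq$ is smooth in $U$. If $q=0$ on $U$, then each derivative of $Kq$ is bounded by $C|q|_I$ on each compact subset of $U$.*

*Proof* Solving (5) gives

$$Kq(t)=\int_0^T\big[\kappa(|t-s|)-\kappa(2T-t-s)\big]q(s)\,ds,\qquad \kappa(t)=\sum_jA_j\frac{e^{-\lambda_jt}}{2\lambda_j}.$$

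By (4), $\kappa\in C^2[0,\infty)\cap C^\infty(0,\infty)$ and $\kappa'''\in L^1(0,\infty)$. Also $2\kappa'(0)=-\Gamma$. Differentiating twice gives the identity, where $L$ is defined like $K$ with $\kappa''$ in place of $\kappa$. Assertion 1 follows.

The second part of the kernel is smooth for $t<T$. For the first part put $a(t)=\kappa''(|t|)$. Then $a\in W^{1,1}(\mathbb R)$ and

$$\frac{d^2}{dt^2}\int_0^Ta(t-s)q(s)\,ds=a'(t)q(0)-a'(t-T)q(T)+\int_0^Ta'(t-s)q'(s)\,ds.$$

This proves assertion 2.

For $q\in C_c^\infty$, the first part is a convolution with a test function, and the second kernel is smooth on $\bar I\times\operatorname{supp}q$. The last statement of assertion 3 holds because the kernel is smooth off the diagonal. The middle statement follows from the other two by subtracting a test function. □

The upper bounds use a polynomial degree $r\ge4$ and the following assumption. Their constants depend on the data only through $C_d$.

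**Assumption 1** $\|u^0\|_{H^{r+1}(I,H)}+\|z^0\|_{H^{r+1}(I,H)}\le C_d$.

**Lemma 3** *Under Assumption 1, $\|\bar w\|_{W^{3,\infty}(I)}+\|\bar q\|_{W^{1,\infty}(I)}\le C$, and $\bar q''$ is a measure of total variation at most $C$.*

*Proof* The control is bounded, and $b$ is bounded in $H^5$. By Lemma 2, $\bar w$ is bounded in $C^1$, so $\bar q$ is Lipschitz. The identity $\bar w''=b''+\Gamma\bar q-L\bar q$ then bounds $\bar w$ in $W^{3,\infty}$.

The last claim is an instance of Savaré's result on positive parts [15], and we include the argument. If $\varphi$ is smooth and convex with $0\le\varphi'\le1$, then

$$\int_I\varphi''(v)v'^2\,dt=\big[\varphi'(v)v'\big]_0^T-\int_I\varphi'(v)v''\,dt.$$

Thus $\|\varphi(v)''\|_{L^1}\le2\|v'\|_\infty+2\|v''\|_{L^1}$. Let $\varphi$ tend to the positive part and use $\bar q=q^a+(\bar w-q^a)_+-(\bar w-q^b)_+$. □

## 3 Lower bounds for arbitrary approximation spaces

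**Theorem 1** *Let $f=0$ and $u_0=0$.*

*(a) There are $c>0$ and a bounded subset $\mathscr U$ of a two-dimensional affine subspace of $C^\infty(\bar I\times\bar\Omega)$ such that, for every $N\ge1$ and every subspace $W\subset Q$ with $\dim W\le N$,*

$$\sup_{u_d\in\mathscr U}\operatorname{dist}(\bar q,P(W))\ge cN^{-\beta}.$$

*(b) Let $W_N\subset Q$ be subspaces with $\dim W_N\le N$, and let $0<\varepsilon_N\to0$. Then there is $u_d\in C^\infty(\bar I\times\bar\Omega)$ with*

$$\operatorname{dist}(\bar q,P(W_N))\ge\varepsilon_NN^{-\beta}\quad\text{for infinitely many }N.$$

*These data satisfy Assumption 1 for every $r$, in case (a) with a common bound $C_d$.*

It suffices to construct the function $b$ of (3) in the space

$$\mathscr S=\{b\in C^\infty(\bar I,\mathbb R^D)\mid b(T)=0\}.$$

Indeed, linear independence provides $\varphi_i\in C_c^\infty(\Omega)$ with $(g_i,\varphi_l)=\delta_{il}$. Every $b\in\mathscr S$ is then produced by

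$$u^0=0,\qquad z^0=-\alpha\sum_ib_i\varphi_i,\qquad u_d=(\partial_t+\Delta)z^0. \tag{6}$$

If $\Gamma$ is not diagonal, we number the actuators so that $\Gamma_{21}\ne0$.

### 3.1 A rank estimate

Let $\Delta_h^4v(t)=\sum_{j=-2}^2(-1)^j\binom4{j+2}v(t+jh)$. The next lemma adapts the familiar fact that a perturbed identity matrix has high rank, see [2]. Some care is needed because $v$ can be arbitrarily large on small sets without much effect on $P(v)$.

**Lemma 4** *Let $s_\nu=s_0+5h\nu$ for $\nu=1,\dots,n$, and suppose that*

$$X=\{s_\nu+jh+\theta\mid1\le\nu\le n,\ j\in\{-2,\dots,2\},\ h/4\le\theta\le3h/8\}\subset I.$$

*Let $q^1,\dots,q^n$ be continuous controls. Suppose that for one component $i$ and some $\varepsilon>0$, $C_0\ge1$:*

1. *$q_i^a+\varepsilon\le q_i^\mu\le q_i^b-\varepsilon$ on $X$ for all $\mu$;*
2. *for all $\mu$ and $\theta\in[h/4,3h/8]$, the numbers $a_{\nu\mu}=\Delta_h^4q_i^\mu(s_\nu+\theta)$ satisfy $|a_{\mu\mu}|\ge\varepsilon$ and $\sum_\nu a_{\nu\mu}^2\le C_0^2\varepsilon^2$.*

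*If $n>18C_0^2\dim W$, then $\max_\mu\operatorname{dist}(q^\mu,P(W))\ge\varepsilon h^{1/2}/80$.*

*Proof* Fix pointwise representatives of a basis of $W$. Suppose there are $v^\mu\in W$ with $|q^\mu-P(v^\mu)|_I^2\le\varepsilon^2h/6400$ for all $\mu$. Put

$$\Sigma_\mu(\theta)=\sum_{\nu,j}\big|(q^\mu-P(v^\mu))_i(s_\nu+jh+\theta)\big|^2.$$

Integration over $\theta$ shows that $\sum_\mu\Sigma_\mu(\theta)\le n\varepsilon^2/800$ for some $\theta$. Hence $n'\ge n/2$ of the indices satisfy $\Sigma_\mu(\theta)\le\varepsilon^2/400$.

For these indices, condition 1 places $P(v^\mu)_i$ strictly between the bounds at all sample points. It therefore equals $v_i^\mu$ there. The numbers $a'_{\nu\mu}=\Delta_h^4v_i^\mu(s_\nu+\theta)$ thus satisfy

$$\sum_\nu(a'_{\nu\mu}-a_{\nu\mu})^2\le70\,\Sigma_\mu(\theta)\le\varepsilon^2/4.$$

Take the principal submatrix of $(a'_{\nu\mu})$ on these $n'$ indices, and change signs of columns to make its diagonal positive. The resulting matrix $A$ has rank at most $\dim W$ and trace at least $n'\varepsilon/2$. Its Frobenius norm satisfies $\|A\|_F^2\le n'(C_0+\frac12)^2\varepsilon^2$. The inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$ gives

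$$\dim W\ge\frac{n'}{(2C_0+1)^2}\ge\frac n{18C_0^2},$$

a contradiction. □

### 3.2 A two-parameter family of optimal controls

**Definition 1** We call $b^0\in\mathscr S$ *touching* if there are $t_*$, $\gamma\in(0,1]$ and $0<\eta\le\frac1{100}\min_i(q_i^b-q_i^a)$ such that

$$w[b^0](t)=q^b-\eta\big((t-t_*)^2,1,\dots,1\big)\quad\text{on }U_1=[t_*-5\gamma,t_*+5\gamma]\subset I.$$

Lemma 6 below shows that such data exist. Let $b^0$ be touching. Choose a smooth $\chi$ supported in the interior of $U_1$, with $0\le\chi\le1$ and $\chi=1$ on $U_0=[t_*-4\gamma,t_*+4\gamma]$. For $|\tau-t_*|\le\gamma$ and $0<\ell\le\ell_0$ put

$$\phi=\eta\chi(t)\big(\ell^2-(t-\tau)^2+(t-t_*)^2\big)\mathbf e_1,\qquad b_{\tau,\ell}=b^0+(1+K)\phi\in\mathscr S. \tag{7}$$

Here $\mathbf e_1$ is the first unit vector. The number $\ell_0\le\gamma/4$ is chosen sufficiently small, independently of $\eta$. The bracket in (7) is affine in $t$, so the $b_{\tau,\ell}$ form a bounded subset of a two-dimensional affine space.

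Write $q=q[b_{\tau,\ell}]$ and $w=w[b_{\tau,\ell}]$, and define

$$p=q[b^0]+\phi,\qquad y=w[b^0]+\phi=b_{\tau,\ell}-Kp,\qquad e=p-q.$$

Outside $U_1$ we have $p=P(y)$. On $U_1$ we have $p=y$ and

$$y_1-q_1^b=\eta\big[\chi\,(\ell^2-(t-\tau)^2)-(1-\chi)(t-t_*)^2\big]\ge-36\eta.$$

Therefore $p-P(y)=\eta(\ell^2-(t-\tau)^2)_+\mathbf e_1$. Lemmas 1 and 2 give

$$w=y+Ke,\qquad |e|_I+\|Ke\|_{C^1(\bar I)}+\|Le\|_\infty\le C\eta\ell^{5/2}. \tag{8}$$

For small $\ell_0$ we have $|Ke|\le\eta/2$. On $U_0$, all constraints other than the upper bound of the first component then have a margin of at least $\eta/2$.

On $U_0$ put $\omega=(w_1-q_1^b)_+$. Then $e=\omega\mathbf e_1-Ke$ there, and Lemma 2 yields

$$w''=-2\eta\mathbf e_1-\omega\,\Gamma\mathbf e_1+\Gamma Ke+Le\quad\text{on }U_0. \tag{9}$$

By (8), and after decreasing $\ell_0$, the following hold on $U_0$:

$$\begin{gathered}\big|w_1-q_1^b-\eta(\ell^2-(t-\tau)^2)\big|\le C\eta\ell^{5/2}\le\tfrac12\eta\ell^2,\\ \omega>0\ \text{ for }|t-\tau|\le\ell/2,\qquad \omega=0\ \text{ for }|t-\tau|\ge2\ell,\qquad \eta\ell^3\le\int_{U_0}\omega\,dt\le2\eta\ell^3.\end{gathered} \tag{10}$$

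Moreover, (9) gives $w_1''=-2\eta+O(\eta\ell^2)$, so $w_1$ is strictly concave on $U_0$.

In the next two statements the constants may depend on $b^0$, $\eta$ and $\gamma$.

**Lemma 5** *For every $\sigma\in(t_*,t_*+\ell_0/2]$ there is $\tau$ such that $w=w[b_{\tau,\ell_0}]$ satisfies $w_1(\sigma)=q_1^b$, $\eta\ell_0/2\le-w_1'(\sigma)\le5\eta\ell_0$, and*

$$w''''=w_1'(\sigma)\,\Gamma\mathbf e_1\,\delta_\sigma+O(1)\quad\text{in }(t_*,t_*+4\gamma). \tag{11}$$

*The remainder is a function bounded uniformly in $\sigma$.*

*Proof* By concavity and (10), $\{\omega>0\}$ is an interval $(\sigma^-,\sigma^+)$ with $\ell_0/2\le\pm(\sigma^\pm-\tau)\le2\ell_0$. The bounds on $w_1'(\sigma^+)$ follow from (8).

By Lemmas 1 and 2, $w$ depends continuously on $\tau$ in the maximum norm, and hence so does $\sigma^+$. For $\tau=t_*-\gamma$ we have $\sigma^+<t_*$, and for $\tau=t_*+\gamma$ we have $\sigma^+>t_*+\gamma$. Thus some $\tau$ gives $\sigma^+=\sigma$, and then $\sigma^-<t_*$.

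In $(t_*,t_*+4\gamma)$ it follows that $\omega''=-w_1'(\sigma)\delta_\sigma+O(1)$. The functions $e$ are uniformly Lipschitz on $\bar I$, so $(Ke)''$ and $(Le)''$ are uniformly bounded on $U_0$ by Lemma 2. Differentiating (9) twice proves (11). □

**Proposition 1** *Let $b^0$ be touching. There is $c>0$ such that for every $N\ge1$ and every $W$ with $\dim W\le N$, some pair $(\tau,\ell)$ satisfies*

$$\operatorname{dist}(q[b_{\tau,\ell}],P(W))\ge cN^{-\beta}.$$

*Proof* We apply Lemma 4 with $s_0=t_*$ and $h=\ell_0/(10n)$. Then $X\subset(t_*,t_*+\ell_0)$. Let $S$ be the centered cubic B-spline, which is supported in $[-2,2]$. We have

$$\Delta_h^4v(t)=h\int S''\Big(\frac{t-s}h\Big)v''(s)\,ds=h^3\int S\Big(\frac{t-s}h\Big)\,v''''(ds). \tag{12}$$

For $|x|\le1$, $S(x)=\frac23-x^2+\frac12|x|^3$. On $[-\frac12,\frac12]$ this gives $\frac{23}{48}\le S\le\frac23$ and $-2\le S''\le-\frac12$.

*Short arcs.* Take $\ell=h/16$ and $q^\mu=q[b_{s_\mu,\ell}]$. Every point of $X$ has distance at least $4\ell$ from every $s_\mu$. By (10), $q_1^\mu$ has distance at least $14\eta\ell^2$ from the bounds on $X$, and it agrees there with $w_1[b_{s_\mu,\ell}]$.

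Insert (9) into the first formula of (12). The constant term contributes nothing. The last two terms contribute $O(h^{9/2})$ by (8). The support of $\omega$ lies within distance $h/2$ of $s_\mu+\theta$, and at distance more than $2h$ from $s_\nu+\theta$ for $\nu\ne\mu$. Using (10) and $\Gamma_{11}>0$, we obtain for large $n$

$$ch^4\le|a_{\mu\mu}|\le Ch^4,\qquad \sum_{\nu\ne\mu}a_{\nu\mu}^2\le Cnh^9\le Ch^8.$$

The hypotheses of Lemma 4 hold with $i=1$ and $\varepsilon=ch^4$.

*Non-orthogonal actuators.* Let $\Gamma_{21}\ne0$, and take $q^\mu$ from Lemma 5 with $\sigma=s_\mu$. Its second component has distance at least $\eta/2$ from the bounds on $U_0$. For large $n$, (11) and the second formula of (12) give

$$ch^3\le|a_{\mu\mu}|\le Ch^3,\qquad \sum_{\nu\ne\mu}a_{\nu\mu}^2\le Cnh^8\le Ch^7.$$

The hypotheses hold with $i=2$ and $\varepsilon=ch^3$.

In both cases $C_0$ is independent of $n$. Taking for $n$ a sufficiently large fixed multiple of $N$ gives the lower bounds $cN^{-9/2}$ and $cN^{-7/2}$, respectively. □

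### 3.3 Construction of the desired states

We call $b\in\mathscr S$ *flat* if $w[b]=q^b$ on some nonempty open interval.

**Lemma 6** *Flat data exist. If $b$ is flat, then for every sufficiently small $\eta$ there is a touching $b^0$ with parameter $\eta$ and the following property. For each $(\tau,\ell)$ in (7) there is a flat $\tilde b$ with*

$$q[\tilde b]=q[b_{\tau,\ell}],\qquad \|\tilde b-b\|_{C^j(\bar I)}\le C_j\eta\quad(j\ge0).$$

*The constants $C_j$ do not depend on $\eta,\tau,\ell$.*

*Proof* Suppose that $\hat b\in\mathscr S$ satisfies $w[\hat b]\ge q^b$ on an open interval $U'$. Then $q[\hat b]$ is constant there, so $w[\hat b]$ is smooth in $U'$ by Lemma 2. Take $\zeta\in C_c^\infty(U')$ with $0\le\zeta\le1$ and $\zeta=1$ on a subinterval. By (3),

$$\tilde b=\hat b-\zeta\,(w[\hat b]-q^b) \tag{13}$$

is flat and $q[\tilde b]=q[\hat b]$. Since $Kq$ is uniformly bounded for admissible $q$, this applies to any $\hat b$ that is large enough on an interval. Hence flat data exist.

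Now let $w[b]=q^b$ on an open interval $U$. Choose $\chi_1,\chi_2\in C_c^\infty(U)$ with disjoint supports and values in $[0,1]$, such that $\chi_1=1$ on an interval $U_1$ as in Definition 1 and $\chi_2=1$ on an open interval $U'$. With $\mathbf 1=(1,\dots,1)$ and $\psi=\chi_1\cdot((t-t_*)^2,1,\dots,1)$, put

$$b^0=b-\eta(1+K)\psi+\eta\chi_2\mathbf 1.$$

For small $\eta$, substitution in (3) shows that $q[b^0]=q[b]-\eta\psi$ and $w[b^0]=w[b]-\eta\psi+\eta\chi_2\mathbf 1$. So $b^0$ is touching, and $\|b_{\tau,\ell}-b\|_{C^j}\le C_j\eta$.

On $U'$, (8) gives $w[b_{\tau,\ell}]-q^b=\eta\mathbf 1+Ke\ge0$, and therefore $e=0$ on $U'$. Apply (13) with $\hat b=b_{\tau,\ell}$. By Lemma 2 and (8), the subtracted term $\zeta(\eta\mathbf 1+Ke)$ has $C^j$ norm at most $C_j\eta$. □

*Proof of Theorem 1* Part (a) follows from Lemma 6, Proposition 1 and (6).

For part (b), start with a flat $b^{(1)}$ and $N_1=a_1=1$. Given a flat $b^{(j)}$, use Lemmas 6 and 1 to choose $\eta$ so small that all the functions $\tilde b$ satisfy

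$$\|\tilde b-b^{(j)}\|_{C^j}\le2^{-j},\qquad |q[\tilde b]-q[b^{(j)}]|_I\le2^{-j}\min_{l\le j}a_l.$$

This fixes the constant $c$ in Proposition 1. Choose $N_{j+1}>N_j$ with $2\varepsilon_{N_{j+1}}\le c$, and put $a_{j+1}=\varepsilon_{N_{j+1}}N_{j+1}^{-\beta}$. One of the functions $\tilde b$, which we call $b^{(j+1)}$, then satisfies

$$\operatorname{dist}(q[b^{(j+1)}],P(W_{N_{j+1}}))\ge2a_{j+1}.$$

The $b^{(j)}$ converge with all derivatives to some $b\in\mathscr S$, and $|q[b]-q[b^{(j)}]|_I\le a_j$. Hence $\operatorname{dist}(q[b],P(W_{N_j}))\ge a_j$ for all $j\ge2$. Assumption 1 is evident from (6). □

*Remark 1* If $q^a<0<q^b$, one can take $b^0=(1+K)y^0$ in part (a), where $y^0\in C_c^\infty(I,\mathbb R^D)$ has the form of Definition 1 on $U_1$ and lies in the open box elsewhere. By (8) and (10), for small $\ell_0$ every control in the family then has exactly one active arc, with two transversal switching points. The barrier therefore does not depend on complicated active sets.

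## 4 Discretization of the optimal control problem

### 4.1 Semidiscretization in time

From now on Assumption 1 holds with a fixed $r\ge4$. For $M\ge2$ let

$$k=T/M,\qquad t_m=T\sin^2\frac{\pi m}{2M},\qquad I_m=(t_{m-1},t_m],\qquad k_m=|I_m|.$$

This mesh is symmetric about $T/2$ and satisfies

$$k_m\le Ck,\qquad k_1\le Ck^2,\qquad k_m\le Ck\,t_{m-1}^{1/2}\quad(m\ge2). \tag{14}$$

Let $Y_k\subset Q$ be the space of piecewise polynomials of degree at most $r$, and let $\Pi$ be the orthogonal projection onto it. With one-sided limits $v_m^\pm$ at $t_m$ and jumps $[v]_m=v_m^+-v_m^-$, the dG derivative $\partial_k\colon Y_k\to Y_k$ is defined by

$$\begin{aligned}\langle\partial_kv,\varphi\rangle_I&=\sum_{m=1}^M\langle v',\varphi\rangle_{I_m}+\sum_{m=1}^{M-1}[v]_m\cdot\varphi_m^++v_0^+\cdot\varphi_0^+\\&=-\sum_{m=1}^M\langle v,\varphi'\rangle_{I_m}-\sum_{m=1}^{M-1}v_m^-\cdot[\varphi]_m+v_M^-\cdot\varphi_M^-.\end{aligned} \tag{15}$$

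Adding the two forms shows that $\langle\partial_kv,v\rangle_I\ge0$.

The same definition applies to $V$-valued piecewise polynomials, with the inner product $(\cdot,\cdot)_I$ of $L^2(I,H)$. The dG($r$) state $u_k=u_k(q)$ and adjoint $z_k=z_k(q)$ satisfy, for all such test functions $\varphi$,

$$\begin{aligned}(\partial_ku_k,\varphi)_I+(\nabla u_k,\nabla\varphi)_I&=(f+Gq,\varphi)_I+(u_0,\varphi_0^+),\\ (\partial_k\varphi,z_k)_I+(\nabla\varphi,\nabla z_k)_I&=(u_k-u_d,\varphi)_I.\end{aligned}$$

With $R_\lambda=(\partial_k+\lambda)^{-1}$ and $b_k=-\alpha^{-1}G^*z_k(0)$, where the argument is the zero control, we obtain

$$w_k(q):=-\alpha^{-1}G^*z_k(q)=b_k-K_kq,\qquad K_k=\sum_jA_jR_{\lambda_j}^*R_{\lambda_j}\Pi.$$

Since $\|\lambda R_\lambda\|\le1$, the symmetric positive semidefinite operators $K_k$ are uniformly bounded. Minimizing $J(q,u_k(q))$ over all admissible controls gives the variational solution

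$$\bar q_k=P(\bar w_k),\qquad \bar w_k=w_k(\bar q_k)\in Y_k.$$

We need three interval-wise operators. The usual dG projections $\pi^\pm v\in Y_k$ have the same moments as $v$ up to degree $r-1$ on each $I_m$. In addition, $\pi^-v$ matches $v$ at the right endpoint and $\pi^+v$ matches $v$ at the left endpoint. For $v\in H^1(I,\mathbb R^D)$, (15) implies

$$\partial_k\pi^-v=\Pi v'\ \text{ if }v(0)=0,\qquad \partial_k^*\pi^+v=-\Pi v'\ \text{ if }v(T)=0. \tag{16}$$

For $v\in C^1(\bar I_m)$ we define

$$\Lambda v=\pi^+\hat v,\qquad \hat v(t)=v(t_{m-1})+\int_{t_{m-1}}^t\pi^-v'\,ds.$$

Since $\pi^-v'-v'$ is orthogonal to affine functions, $\hat v-v$ vanishes at both endpoints and has mean zero. Thus $\Lambda v-v$ has mean zero on $I_m$ and vanishes at the left endpoint.

### 4.2 The local correction

Let $\Gamma$ be diagonal. The corrected control $\hat q_k$ is computed in three steps.

1. Compute $\bar q_k$ and put $\omega_k=\bar w_k-\bar q_k$, extended continuously to each $\bar I_m$.
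2. For each interval and each component, choose a minimizer $s_{m,i}\in\bar I_m$ of $|\omega_{k,i}|$. Set
$$\Phi_{k,i}(t)=\int_{s_{m,i}}^t(t-s)\,\omega_{k,i}(s)\,ds\quad(t\in I_m),\qquad d_k=\Gamma\Lambda\Phi_k\in Y_k. \tag{17}$$
3. Minimize $J(q,u_k(q))-\alpha\langle d_k,q\rangle_I$ over the admissible controls.

The minimizer satisfies

$$\hat q_k=P(w_k(\hat q_k)+d_k)\in P(Y_k). \tag{18}$$

Step 2 approximately continues $\bar w$ from the inactive part of each interval into the active part. It resembles the correction terms of interface methods on unfitted meshes [7].

## 5 Error estimates for the adjoint state for a fixed control

We use the norm

$$\|v\|_k=\Big(\sum_mk_m\|v\|_{L^\infty(I_m)}^2\Big)^{1/2}.$$

It dominates $|v|_I$, and on $Y_k$ the two norms are equivalent uniformly in $k$.

**Theorem 2** *Under Assumption 1, $\|w_k(\bar q)-\Lambda\bar w\|_k\le Ck^{9/2}$. If $F''=\bar q$, then $\psi=\bar w-\Gamma F$ satisfies $\|\psi-\Lambda\psi\|_k\le Ck^{9/2}$.*

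The proof needs approximation estimates for (5) with explicit dependence on $\lambda$. Let $E_m(v)$ be the error of best uniform approximation of $v$ on $I_m$ by polynomials of degree four. Put

$$\mathcal E_\nu(v)=\Big(\sum_mk_m^{2\nu+1}E_m(v)^2\Big)^{1/2},\qquad\nu=0,1,2.$$

The projections $\pi^\pm$ are bounded in the maximum norm and reproduce quartics. Writing $v-\Lambda v=(v-\pi^+v)+\pi^+(v-\hat v)$ gives

$$\|v-\Lambda v\|_{L^\infty(I_m)}\le C\big(E_m(v)+k_mE_m(v')\big). \tag{19}$$

**Lemma 7** *For $q=\bar q$ and $\lambda\ge\lambda_1$, the solutions of (5) satisfy*

$$\mathcal E_2(u_\lambda)+\mathcal E_1(z_\lambda)+\mathcal E_2(z_\lambda')\le Ck^{9/2},\qquad \mathcal E_0(z_\lambda+F)+\mathcal E_1(z_\lambda'+F')\le C\lambda k^{9/2}.$$

*Proof* If $v^{(5-\nu)}$ is a measure, Taylor's formula bounds $E_m(v)$ by $k_m^{4-\nu}$ times its variation on $I_m$. Hence

$$\mathcal E_\nu(v)\le Ck^{9/2}\,|v^{(5-\nu)}|(I). \tag{20}$$

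For $v=e^{-\lambda t}$ we have $k_1^\nu E_1(v)\le k_1^3\lambda^{3-\nu}$. For $m\ge2$,

$$k_m^\nu E_m(v)\le k_m^5\lambda^{5-\nu}e^{-\lambda t_{m-1}}\le Ck_m^5\,t_{m-1}^{-2}\,\lambda^{3-\nu}.$$

By (14) and the symmetry of the mesh,

$$\mathcal E_\nu(e^{-\lambda t})+\mathcal E_\nu(e^{-\lambda(T-t)})\le C\lambda^{3-\nu}k^5. \tag{21}$$

By Lemma 3, $\bar q$ has a compactly supported extension $\tilde q$ to $\mathbb R$ with $\|\tilde q\|_\infty+|\tilde q''|(\mathbb R)\le C$. Define

$$\vartheta(t)=e^{-\lambda t}1_{\{t>0\}},\qquad \Theta(t)=\frac{e^{-\lambda|t|}}{2\lambda},\qquad \tilde u=\vartheta*\tilde q,\qquad \tilde z=\Theta*\tilde q.$$

The functions $\tilde u,\tilde z$ solve the differential equations in (5). Therefore

$$u_\lambda=\tilde u+c_1\lambda^{-1}e^{-\lambda t},\qquad z_\lambda=\tilde z+\lambda^{-2}\big(c_2e^{-\lambda t}+c_3e^{-\lambda(T-t)}\big)$$

with vectors $|c_i|\le C$.

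The measures $\vartheta'$ and $\Theta''$ have total variation $2$. So $\tilde u'''=\vartheta'*\tilde q''$ and $\tilde z''''=\Theta''*\tilde q''$ have total variation at most $C$. On $I$ we have $(\tilde z+F)''=\lambda^2\tilde z$, and hence $(\tilde z+F)^{(5)}=\lambda^2\Theta'*\tilde q''$ has $L^1$ norm at most $C\lambda$. Apply (20) to these parts and (21) to the exponentials. □

*Proof of Theorem 2* Fix $\lambda\ge\lambda_1$ and abbreviate $R=R_\lambda$, $u=u_\lambda$, $z=z_\lambda$. Let $\mathbf k$ be the function equal to $k_m$ on $I_m$.

Suppose that $\xi\in Y_k$ has mean zero on every $I_m$. By (16), $\xi=\partial_k\xi_1$ with $\xi_1=\pi^-\int_0^t\xi\,ds$, and $\|\xi_1\|_{L^\infty(I_m)}\le Ck_m\|\xi\|_{L^\infty(I_m)}$. Thus $R\xi=\xi_1-\lambda R\xi_1$. Together with the time-reversed argument this gives

$$|R\xi|_I+|R^*\xi|_I\le C\|\mathbf k\xi\|_k. \tag{22}$$

Now take $\xi=\Pi u-\pi^-u$. By (16),

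$$(\partial_k+\lambda)\pi^-u=\Pi\bar q-\lambda\xi,\qquad \partial_k^*\Lambda z=-\pi^-z'=\pi^-u-\lambda\pi^-z.$$

These identities imply

$$R^*R\Pi\bar q-\Lambda z=\lambda R^*R\xi+\lambda R^*(\pi^-z-\Lambda z). \tag{23}$$

On every interval $\xi$ is orthogonal to affine functions, so $\xi_1$ also has mean zero. By (22),

$$|R^*R\xi|_I\le|R^*\xi_1|_I+|R\xi_1|_I\le C\|\mathbf k^2\xi\|_k\le C\mathcal E_2(u).$$

The function $\pi^-z-\Lambda z$ has mean zero on every interval as well. Hence (22) and (19) give

$$|R^*(\pi^-z-\Lambda z)|_I\le C\big(\mathcal E_1(z)+\mathcal E_2(z')\big).$$

By Lemma 7, the norm of (23) is at most $C\lambda k^{9/2}$. Multiplying by $A_j$ and summing with (4) yields

$$|K_k\bar q-\Lambda K\bar q|_I\le Ck^{9/2}.$$

For the data we use the dG($r$) estimate $\|u-u_k\|_{L^2(I,H)}\le Ck^{r+1}\|\partial_t^{r+1}u\|_{L^2(I,H)}$ for the heat equation [9, Theorem 5.1]. Applied forward to $u^0$ and backward to $z^0$, together with $L^2$ stability, it gives $|b-b_k|_I\le Ck^5$. By (19) and (20), $\|b-\Lambda b\|_k\le Ck^{9/2}$. This proves the first claim, since $w_k(\bar q)-\Lambda\bar w\in Y_k$.

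Finally, $\psi=b-\sum_jA_j(z_{\lambda_j}+F)$. The second claim follows from (19), Lemma 7 and (4). □

## 6 Error analysis for the constrained optimal control problem

### 6.1 The variational solution

**Theorem 3** *Under Assumption 1, the discretization of Section 4.1 satisfies*

$$|\bar q-\bar q_k|_I+\|\bar w-\bar w_k\|_k\le Ck^{7/2}.$$

*Proof* Since $F''''=\bar q''$, we have $E_m(F)+k_mE_m(F')\le Ck_m^3|\bar q''|(I_m)$. Lemma 3 and (19) give $\|F-\Lambda F\|_k\le Ck^{7/2}$. With Theorem 2 we obtain $\|\bar w-w_k(\bar q)\|_k\le Ck^{7/2}$.

Lemma 1, applied to $K_k$ with $p=\bar q$, now bounds the control error. The remaining bound follows from $\bar w_k-w_k(\bar q)=K_k(\bar q-\bar q_k)\in Y_k$. □

### 6.2 The corrected solution

**Theorem 4** *Let Assumption 1 hold and let the actuators be pairwise orthogonal. Then the control (18) satisfies*

$$|\bar q-\hat q_k|_I\le Ck^{9/2}.$$

The proof rests on a function $y$ that is easier to approximate than $\bar w$ and has almost the same projection. Put $\bar\omega=\bar w-\bar q$. Define $\Phi$ as in (17), with $\bar\omega$ in place of $\omega_k$ and with the same points $s_{m,i}$.

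**Lemma 8** *If $\Gamma$ is diagonal and $k$ is sufficiently small, then $y=\bar w+\Gamma\Phi$ satisfies*

$$\|y-\Lambda y\|_k+|\bar q-P(y)|_I\le Ck^{9/2}.$$

*Proof* We have $y=\psi+\Gamma(F+\Phi)$, and $(F+\Phi)''=\bar w$ on each $I_m$. By Lemma 3, $F+\Phi$ has a uniformly bounded fifth derivative on each interval. Theorem 2 and (19) give the first estimate.

For the second estimate put $\epsilon_m=\|\bar w-\bar w_k\|_{L^\infty(I_m)}$. Since $\mathrm{id}-P$ is nonexpansive, $|\bar\omega-\omega_k|\le\epsilon_m$ on $I_m$. Fix $i$ and $m$, and write $s=s_{m,i}$.

For small $k$, the function $\bar w_i$ cannot exceed both bounds on $I_m$. So $\bar\omega_i$ has one sign there, and $\Phi_i$ has the same sign. At a point where $\bar\omega_i\ne0$, the value $y_i$ therefore lies beyond the same bound as $\bar w_i$, and $P(y)_i=\bar q_i$.

Now let $t\in I_m$ satisfy $\bar\omega_i(t)=0$. Then

$$|P(y)_i(t)-\bar q_i(t)|\le\Gamma_{ii}|\Phi_i(t)|\le Ck_m^2\max|\bar\omega_i|, \tag{24}$$

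where the maximum is taken between $s$ and $t$. The choice of $s$ gives $|\omega_{k,i}(s)|\le|\omega_{k,i}(t)|\le\epsilon_m$, and so $|\bar\omega_i(s)|\le2\epsilon_m$.

Let $\mathscr K_i$ be the set of indices $m$ for which $\bar w_i'$ has a zero in the interior of $I_m$. If $m\notin\mathscr K_i$, then $\bar\omega_i$ is monotone on $I_m$, and the maximum in (24) is at most $2\epsilon_m$. If $m\in\mathscr K_i$, then $|\bar\omega_i'|\le|\bar w_i'|\le k_m\|\bar w_i''\|_{L^\infty(I_m)}$. The maximum is then at most $k_m^2\|\bar w_i''\|_{L^\infty(I_m)}$. Consequently

$$\|\bar q_i-P(y)_i\|_{L^2(I)}\le Ck^2\|\bar w-\bar w_k\|_k+Ck^{9/2}\sum_{m\in\mathscr K_i}\|\bar w_i''\|_{L^\infty(I_m)}.$$

The first term is $O(k^{11/2})$ by Theorem 3.

To bound the sum, let $m<m'$ be consecutive elements of $\mathscr K_i$. By Rolle's theorem, $\bar w_i''$ vanishes somewhere in $(t_{m-1},t_{m'})$. Lemma 3 then gives

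$$\|\bar w_i''\|_{L^\infty(I_m)}\le C(t_{m'}-t_{m-1}).$$

These lengths add up to at most $2T$, and the last element of $\mathscr K_i$ contributes at most $C$. So the sum is bounded, whatever the size of $\mathscr K_i$. □

*Proof of Theorem 4* All admissible controls are bounded, so we may assume that $k$ is small. From

$$\|\Lambda v\|_{L^\infty(I_m)}\le C\big(\|v\|_{L^\infty(I_m)}+k_m\|v'\|_{L^\infty(I_m)}\big)$$

and Theorem 3 we get $\|\Lambda(\Phi_k-\Phi)\|_k\le Ck^2\|\bar w-\bar w_k\|_k\le Ck^{11/2}$. We split

$$w_k(\bar q)+d_k-y=\big(w_k(\bar q)-\Lambda\bar w\big)+\Gamma\Lambda(\Phi_k-\Phi)+(\Lambda y-y).$$

By Theorem 2 and Lemma 8, this function has norm at most $Ck^{9/2}$. Using Lemma 8 once more,

$$|\bar q-P(w_k(\bar q)+d_k)|_I\le Ck^{9/2}.$$

Lemma 1, applied to (18) with $p=\bar q$, completes the proof. □

**Corollary 1** *The family $\mathscr U$ of Theorem 1 satisfies (2). The same two-sided estimate holds for the class of all data satisfying Assumption 1 with a fixed, sufficiently large $C_d$.*

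*Proof* The lower bound is Theorem 1. The upper bound follows from Theorems 3 and 4 with $W=Y_k$, whose dimension is $(r+1)DM$. □

### 6.3 Reconstruction without the correction

The reconstruction of [17] raises the degree by one and retains the right-sided nodal values of the discrete adjoint. For the discretization of Section 4.1, no operation with these two properties improves on Theorem 3, even for a single actuator.

**Proposition 2** *There is $c>0$ such that, for every sufficiently large $M$, some $u_d\in\mathscr U$ has the following property. Every piecewise polynomial $v$ of degree at most $r+1$ on the mesh with $v_m^+=\bar w_{k,m}^+$ for $0\le m<M$ satisfies*

$$|\bar q-P(v)|_I\ge ck^{7/2}.$$

*Proof* Choose $I_m\subset(t_*,t_*+\ell_0/2)$, so that $k_m\asymp k$. Apply Lemma 5 with $\sigma$ the midpoint of $I_m$. By (11) there is a cubic polynomial $\varpi$ such that

$$\bar w_1(t)=\varpi(t)+\tfrac16\Gamma_{11}\bar w_1'(\sigma)(\sigma-t)_+^3+O(k^4)\quad\text{on }\bar I_m. \tag{25}$$

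The discrete adjoint is bounded in $L^\infty(I,H)$ by the $L^2(I,H)$ norm of its right-hand side [17, Lemma 3]. Hence $\|K_kp\|_\infty\le C|p|_I$. Theorems 2 and 3 show that on $I_m$

$$\bar w_k-\Lambda\bar w=K_k(\bar q-\bar q_k)+\big(w_k(\bar q)-\Lambda\bar w\big)=O(k^{7/2}).$$

Since $\Lambda\bar w$ matches $\bar w$ at the left endpoint, (25) gives $|(v_1-\varpi)(t_{m-1}^+)|\ge ck^3$.

By the Remez inequality, the maximum of a polynomial of fixed degree on an interval is at most a constant times its maximum on any subset of fixed relative measure. Therefore $|v_1-\varpi|\ge ck^3$ on at least half of the last quarter of $I_m$.

On that quarter, $\bar q_1=\varpi+O(k^4)$. By concavity and Lemma 5, $\bar q_1$ has distance at least $ck$ from the bounds there. Thus $|\bar q_1-P(v)_1|\ge ck^3$ on a set of measure at least $k_m/8$, which proves the claim. □

## References

1. Ahmad Ali, A., Hinze, M.: Reduced basis methods—an application to variational discretization of parametrized elliptic optimal control problems. arXiv:1808.05687 (2018)
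2. Alon, N.: Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput. **18**, 3–15 (2009)
3. von Daniels, N., Hinze, M., Vierling, M.: Crank–Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems. SIAM J. Control Optim. **53**, 1182–1198 (2015)
4. DeVore, R., Petrova, G., Siegel, J.W., Wojtaszczyk, P.: Constrained Kolmogorov widths. arXiv:2606.28587 (2026)
5. Hinze, M.: A variational discretization concept in control constrained optimization: the linear-quadratic case. Comput. Optim. Appl. **30**, 45–61 (2005)
6. Kleikamp, H., Lazar, M., Muñoz, J.R.: Overcoming slow Kolmogorov width decay in parametric optimal control via neural network surrogates. arXiv:2607.13226 (2026)
7. LeVeque, R.J., Li, Z.: The immersed interface method for elliptic equations with discontinuous coefficients and singular sources. SIAM J. Numer. Anal. **31**, 1019–1044 (1994)
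8. Lorentz, G.G., von Golitschek, M., Makovoz, Y.: Constructive Approximation: Advanced Problems. Springer, Berlin (1996)
9. Meidner, D., Vexler, B.: A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part I. SIAM J. Control Optim. **47**, 1150–1177 (2008)
10. Meidner, D., Vexler, B.: A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part II. SIAM J. Control Optim. **47**, 1301–1329 (2008)
11. Meidner, D., Vexler, B.: A priori error analysis of the Petrov–Galerkin Crank–Nicolson scheme for parabolic optimal control problems. SIAM J. Control Optim. **49**, 2183–2211 (2011)
12. Meyer, C., Rösch, A.: Superconvergence properties of optimal control problems. SIAM J. Control Optim. **43**, 970–985 (2004)
13. Ohlberger, M., Rave, S.: Reduced basis methods: success, limitations and future challenges. Proceedings of ALGORITMY 2016, 1–12 (2016)
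14. Pang, J.-S.: A posteriori error bounds for the linearly-constrained variational inequality problem. Math. Oper. Res. **12**, 474–484 (1987)
15. Savaré, G.: On the regularity of the positive part of functions. Nonlinear Anal. **27**, 1055–1074 (1996)
16. Springer, A.: Efficient higher order discontinuous Galerkin time discretizations for parabolic optimal control problems. Dissertation, Technische Universität München (2015)
17. Springer, A., Vexler, B.: Third order convergent time discretization for parabolic optimal control problems with control constraints. Comput. Optim. Appl. **57**, 205–240 (2014)
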